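\documentclass[12pt,a4paper,reqno,oneside]{amsart}
\usepackage{amssymb}
\usepackage{dsfont}

\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{thm}[defi]{Theorem}
\newtheorem{lemm}[defi]{Lemma}
\newtheorem{rem}[defi]{Remark}
\newtheorem{prop}[defi]{Proposition}

\newcommand{\EE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathds{1}}

\begin{document}

\title[Limits of Finite-Order Model Assessment]{Limits of Finite-Order Model Assessment for Exceedance Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far the exceedance times of a process can deviate from those of a model that reproduces all of its joint distributions at $k$ time points. The motivation is the use of independent and Gaussian copula models to obtain conservative return periods.

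For independent, possibly non-stationary, models we show that the largest possible error in the distribution function of a hitting time is of exact order $\varphi^{-k}$, where $\varphi$ is the golden ratio.

We then consider stationary Gaussian copula models with a continuous marginal, whose parent process has square-summable autocorrelation and a spectral density bounded away from zero. In the limit of high thresholds, the true return period falls short of the modelled one by a fraction of at most $Ck\varphi^{-k}$. For every such model and every $k$, we construct an ergodic process for which the shortfall is at least $ck^{-7/2}\varphi^{-k}$ at all sufficiently high thresholds. Hence no finite order of agreement by itself guarantees a conservative return period, and the exponential rate is sharp.
\end{abstract}

\maketitle

\section{Introduction}

Return periods of environmental extremes are often computed from a model fitted to a few low-dimensional features of the data. A Gaussian copula process, for example, is calibrated to a marginal distribution and an autocorrelation function \cite{papalexiou}. A return period, understood as the mean time until the first exceedance, depends on joint distributions of every dimension \cite{chich}. In structural design it is therefore important to know whether the model errs on the safe side, that is, whether its return period is at most the true one.

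Sande \cite{sande} assesses several such models against an ergodic estimator of the return period. For thresholds beyond the reach of the data, \cite[Section 5.2]{sande} compares up-crossing rates and concludes, heuristically, that Gaussian copula models are asymptotically conservative. The up-crossing rate is a bivariate quantity, and one may hope to strengthen the argument by comparing distributions of higher dimension. Our aim is to determine how much can be gained in this way.

We grant the model every joint distribution of $k$ observations, at arbitrary lags and at all levels. For the Gaussian copula models of Definition \ref{def:regular}, we prove that the worst asymptotic relative shortfall of the true return period lies between
\[
ck^{-7/2}\varphi^{-k}\quad\text{and}\quad Ck\varphi^{-k},\qquad \varphi=\frac{1+\sqrt5}{2}.
\]
The lower estimate comes from one ergodic process that works at all high thresholds. For $k\ge2$ it has exactly the up-crossing rates and tail dependence coefficients of the model, and the same autocorrelation when the variance is finite. Yet all of its exceedance times, including those of time-dependent thresholds, are stochastically dominated by those of the model.

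Behind this is a result on $k$-wise independent events. Even, Goldreich, Luby, Nisan and Veli\v{c}kovi\'c \cite{eglnv} showed that the probability that none of the events occurs is within $2^{-\Omega(k)}$ of its value under full independence. We prove that the worst error is $\varphi^{-k}$ up to constant factors. To our knowledge, the base of the exponential has not been determined before. The largest value of the probability itself is studied in \cite{bgp,pyy}. In the Poisson limit, the question of when it can vanish is Selberg's model problem in sieve theory \cite{selberg,brady}.

Stationary $k$-wise independent sequences are known to be able to violate the central limit theorem \cite{bradley}. When no joint distributions are prescribed, Kupsa and Lacroix \cite{kupsa} have described all limit laws of hitting times along sequences of rare events. Under strong mixing, a classical blocking argument \cite{loynes} confirms the conclusion of \cite{sande}, although it does not say how high the threshold must be.

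Our polynomial bounds multiply a Bonferroni polynomial by a square, an idea taken from Selberg's sieve \cite{selberg}. Our examples perturb a product measure by a Taylor coefficient of a random Blaschke product. Bounded analytic functions have been used for related extremal problems in statistics in \cite{psw}.

Section \ref{sec:standard} fixes the notation and lists the classical results we need. The main theorems are presented in Section \ref{sec:main}. In Section \ref{sec:analysis} we examine the case $k=2$ and the role of mixing. The main theorems are proved in Appendix \ref{sec:proofs}.

\section{Standard Definitions and Results}\label{sec:standard}

We write $\N=\{0,1,\dots\}$, let $\Phi$ be the standard normal distribution function, and put $\overline\Phi=1-\Phi$. The letters $c$ and $C$ denote positive absolute constants whose values may change. A process is a sequence $V=\{V_t\}_{t\in\Z}$ of real random variables. Ergodic processes are understood to be strictly stationary.

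\begin{defi}
For a sequence $\beta=\{\beta_s\}_{s\in\N}$ of Borel sets, the hitting time is
\[
\tau_\beta(V)=\inf\{s\in\N:V_s\in\beta_s\}.
\]
If $\beta_s=(b,\infty)$ for all $s$, we write $\tau_b(V)$ and call $\EE_b(V)=\E[\tau_b(V)]$ the return period.
\end{defi}

\begin{defi}
Let $k\geq1$. Two processes $V$ and $W$ \emph{agree to order $k$} if $(V_{t_1},\dots,V_{t_k})$ and $(W_{t_1},\dots,W_{t_k})$ have the same law for all $t_1,\dots,t_k\in\Z$.
\end{defi}

\begin{defi}\label{def:regular}
Let $Z$ be a stationary Gaussian process with mean $0$, variance $1$ and autocorrelation $\rho$. We call $Z$ \emph{regular} if $\sum_t\rho(t)^2<\infty$ and its spectral density $\sum_t\rho(t)e^{-it\omega}$ is almost everywhere at least some $\delta\in(0,1)$.

A \emph{regular Gaussian copula model} is a process $W_t=F^{-1}(\Phi(Z_t))$, where $Z$ is regular and $F$ is a continuous distribution function. We put $b_F=\sup\{b:F(b)<1\}$.
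\end{defi}

A regular process has the same law as
\begin{equation}\label{eq:nugget}
\{Y_t+\sqrt\delta\,\xi_t\}_{t\in\Z},
\end{equation}
where $Y$ is a centred stationary Gaussian process with a spectral density and $\xi$ is an independent i.i.d.\ standard normal sequence. In particular $|\rho(t)|\le1-\delta$ for $t\ne0$.

\begin{rem}
Independent and AR(1) parent processes are regular. So are those with
\[
\rho(t)=\big(1+\kappa(|t|/\zeta)^\eta\big)^{-1/(\eta\kappa)},\qquad \zeta>0,\quad 0<\eta\le2,\quad 0<\kappa<2,
\]
which include the parent fitted to seasonal wind data in \cite[Section 5.2]{sande}. Indeed, this $\rho$ is square-summable and is a completely monotone function of $t^2$. It is therefore a mixture of the functions $e^{-st^2}$, $s>0$, whose spectral densities are positive and jointly continuous in $(s,\omega)$.
\end{rem}

\begin{thm}[Normal comparison]\label{thm:comparison}
If $Z$ is regular, then, with $C_\delta$ depending only on $\delta$,
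\[
\Big|\PP\Big(\max_{0\le t<n}Z_t\le u\Big)-\Phi(u)^n\Big|
\le C_\delta\, n\sum_{t=1}^n|\rho(t)|\exp\Big(-\frac{u^2}{1+|\rho(t)|}\Big).
\]
Moreover, the probability that all coordinates of a standardised Gaussian vector are at most $u$ does not decrease when the correlations are increased (Slepian's lemma). Both statements can be found in \cite[Section 4.2]{llr}.
\end{thm}

We also need two families of special functions. If $N$ is Poisson with mean $\lambda>0$, the Charlier polynomials satisfy \cite[\S\S18.19--18.20]{dlmf}
\begin{equation}\label{eq:charlier}
P_n(x)=\sum_{i=0}^n\binom ni\frac{x(x-1)\cdots(x-i+1)}{(-\lambda)^i},
\qquad \E[P_n(N)^2]=\frac{n!}{\lambda^n}.
\end{equation}
The Bessel functions are given by $e^{\lambda(w-1/w)}=\sum_{m\in\Z}J_m(2\lambda)w^m$. They satisfy $J_{-m}=(-1)^mJ_m$ and $J_{m-1}-J_{m+1}=2J_m'$. For $m\ge1$ we have $J_m>0$ on $(0,m]$ and $J_m'>0$ on $(0,m)$ \cite[\S10.21]{dlmf}.

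\begin{lemm}\label{lem:bessel}
For integers $m\ge1$ and $\lambda=m/\sqrt5$,
\begin{equation}\label{eq:debye}
e^{-\lambda}\min\big(J_m(2\lambda),J_m'(2\lambda)\big)\ge c\,m^{-1/2}\varphi^{-m}.
\end{equation}
For all $m\in\Z$ and $x>0$,
\begin{equation}\label{eq:besselsup}
|J_m'(x)|\le Cx^{-1/2}.
\end{equation}
\begin{proof}
Debye's expansions \cite[\S10.19(ii)]{dlmf} state that, for fixed $\alpha>0$, both $J_m(m/\cosh\alpha)$ and $J_m'(m/\cosh\alpha)$ are asymptotic to positive multiples of $m^{-1/2}e^{m(\tanh\alpha-\alpha)}$. For $\alpha=\log\varphi$ we have $\cosh\alpha=\sqrt5/2$ and $\tanh\alpha=1/\sqrt5$. Together with positivity, this gives \eqref{eq:debye}.

Bessel's integral gives $\pi J_m'(x)=\int_0^\pi\sin\theta\,\sin(m\theta-x\sin\theta)\,d\theta$. Van der Corput's lemma \cite[Chapter VIII, \S1]{stein} states that $|\int\psi e^{if}|\le C\sup|\psi|\,(\inf|f''|)^{-1/2}$ over an interval on which $\psi$ is monotone and $f$ is real and smooth. The two intervals where $2^{-j-1}\le\sin\theta\le2^{-j}$ thus contribute at most $C2^{-j/2}x^{-1/2}$. Summing over $j\in\N$ proves \eqref{eq:besselsup}.
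\end{proof}
\end{lemm}

\section{Exceedance Times under Finite-Order Agreement}\label{sec:main}

In this section $W$ is the model and $V$ is the true process.

\subsection{Independent Models}

The first result allows arbitrary marginals and time-dependent sets. It thus covers both the stationary and the seasonal independent models of \cite{sande}.

\begin{thm}\label{thm:indep}
Let $k\ge1$.
\begin{enumerate}
\item If the variables $W_t$ are independent and $V$ agrees with $W$ to order $k$, then for every $\beta$ and $n$,
\[
\big|\PP(\tau_\beta(V)\ge n)-\PP(\tau_\beta(W)\ge n)\big|\le C\varphi^{-k}.
\]
\item For either choice of sign there are an i.i.d.\ process $W$, a possibly non-stationary $V$ agreeing with it to order $k$, and $b$ and $n$, such that
\[
\pm\big(\PP(\tau_b(V)\ge n)-\PP(\tau_b(W)\ge n)\big)\ge c\varphi^{-k}.
\]
\end{enumerate}
\end{thm}

The golden ratio enters the two parts in different ways. In the first, the error is controlled by the reciprocal of a trinomial coefficient, and the best choice of parameters comes from the identity $2\varphi^{-2}+\varphi^{-3}=1$. In the second, a perturbation that is invisible to any $k$ observations changes the Poisson probability $e^{-\lambda}$ of no exceedance by a Bessel factor, whose size is given by \eqref{eq:debye}.

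\subsection{Gaussian Copula Models}

The next theorem is the guarantee provided by agreement to order $k$. It needs neither stationarity nor mixing of $V$.

\begin{thm}\label{thm:guarantee}
If $W$ is a regular Gaussian copula model and $V$ agrees with it to order $k$, then
\[
\liminf_{b\uparrow b_F}\frac{\EE_b(V)}{\EE_b(W)}\ge1-Ck\varphi^{-k}.
\]
\end{thm}

Our main example shows that only the power of $k$ and the constant can be improved, whichever regular model is used.

\begin{thm}\label{thm:example}
Let $W$ be a regular Gaussian copula model and let $k\ge1$. There is an ergodic process $V$ that agrees with $W$ to order $k$ and has the following properties.
\begin{enumerate}
\item For every real sequence $\{b_s\}_{s\in\N}$, with $\beta_s=(b_s,\infty)$, and every $n$,
\[
\PP(\tau_\beta(V)\ge n)\le\PP(\tau_\beta(W)\ge n).
\]
\item There is a $b_0<b_F$ such that for all $b\in[b_0,b_F)$,
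\[
\EE_b(V)\le\big(1-ck^{-7/2}\varphi^{-k}\big)\EE_b(W)<\infty.
\]
\end{enumerate}
The process $V$ is a shift-equivariant function of an i.i.d.\ sequence.
\end{thm}

The construction starts from \eqref{eq:nugget}. Given $Y$, we represent $Z_t$ as the highest point at time $t$ of a Poisson process on $\Z\times\R$. We place disjoint boxes at all scales in this time--level plane. Inside each box we change the law so that every set becomes at most as likely to be empty, while any $k$ columns keep their joint law.

\begin{rem}
The modification is made to the parent process, before the marginal transformation is applied. Agreement to order $k$ and property (1) therefore also hold for non-stationary models $F_t^{-1}(\Phi(Z_t))$ with a regular parent.
\end{rem}

\section{Analysis of Pairwise Agreement and Mixing}\label{sec:analysis}

\subsection{Pairwise Agreement}

The constants in Theorem \ref{thm:example} have not been optimised. For an independent model and a single threshold, an elementary argument shows that the effect is large when $k=2$.

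\begin{prop}
Let $m_n$ be the infimum of $\EE_0(V)/n$ over ergodic, pairwise independent, $\{0,1\}$-valued processes with $\PP(V_0=1)=1/n$. Then
\[
\frac{13}{24}\le\liminf_{n\to\infty}m_n\le\limsup_{n\to\infty}m_n\le\frac7{12},
\]
whereas $\EE_0(V)/n\to1$ for the i.i.d.\ process.
\begin{proof}
Put $p=1/n$, and let $\Delta$ be the time to the next $1$, given $V_0=1$. Kac's formula and stationarity give $\E[\Delta]=1/p$ and $\EE_0(V)=p\,\E[\Delta(\Delta-1)]/2$. Pairwise independence gives $\PP(\Delta=j)\le p$. If $U$ is independent and uniform on $(0,1)$, then $p(\Delta-U)$ has density at most $1$, and so has variance at least $1/12$. Hence $p\EE_0(V)\ge(1+1/12)/2-O(p)$.

For the upper bound, divide $\Z$ into independent blocks of length $n$, with a uniform offset. A block contains a single uniformly placed $1$ with probability $1-p$, consists entirely of ones with probability $p^2$, and otherwise consists of zeros. This process is ergodic and pairwise independent. As $n\to\infty$, $p\tau_0(V)$ converges in law to the distance from $U$ to the next point of $\{i+U_i\}_{i\in\Z}$, where the $U_i$ are independent copies of $U$. The mean of this distance is $\E[(1+U_1-U_0)^2]/2=7/12$. The means converge because $\PP(p\tau_0(V)>j+1)\le p^j$.
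\end{proof}
\end{prop}

\subsection{Strong Mixing}

The following consequence of the blocking method of \cite{loynes} is included for comparison.

\begin{prop}\label{prop:mixing}
Let $W$ be a regular Gaussian copula model. If $V$ is stationary and strongly mixing, with the same marginal as $W$, then $\liminf_{b\uparrow b_F}\EE_b(V)/\EE_b(W)\ge1$.
\begin{proof}
Let $p=1-F(b)$, and let $\alpha(\cdot)$ be the strong mixing coefficients. For an integer $m>x>0$, take $m$ consecutive blocks of length $\lceil x/(mp)\rceil$ and delete the last $l$ times of each. For small $p$ this gives
\[
\PP(p\tau_b(V)\ge x)\ge(1-x/m-p)^m-m\alpha(l)-mlp.
\]
Letting $p\to0$, $l\to\infty$ and $m\to\infty$, in this order, yields the lower bound $e^{-x}$. Now apply Fatou's lemma and Lemma \ref{lem:mean}.
\end{proof}
\end{prop}

The process of Theorem \ref{thm:example} is mixing in the sense of ergodic theory, being a function of an i.i.d.\ sequence. By Proposition \ref{prop:mixing} it cannot be strongly mixing. However, strong mixing without a known rate gives no protection on a bounded range of high thresholds. For an i.i.d.\ model and any $b_1\in(b_0,b_F)$, Remark \ref{rem:finite} gives a finitely dependent process with the same shortfall throughout $[b_0,b_1]$.

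Finally, the exceedance times in Theorem \ref{thm:example} have moments of all orders for $b<b_F$, by property (1) and \eqref{eq:tail}. The estimator of \cite{sande} is therefore consistent for their means, by \cite[Theorem A.6]{sande}. Given enough data it detects a discrepancy that no $k$-variate distribution reveals.

\appendix
\section{Technical Results and Proofs}\label{sec:proofs}

We begin by bounding the indicator of zero by polynomials.

\begin{lemm}\label{lem:poly}
Let $k\ge1$, and let $N$ be Poisson with mean $\lambda>0$. There are polynomials $Q_\pm$ of degree at most $k$ such that $Q_-(x)\le\1(x=0)\le Q_+(x)$ for $x\in\N$ and
\[
\big|\E[Q_\pm(N)]-e^{-\lambda}\big|\le C\varphi^{-k}.
\]
\begin{proof}
For bounded $k$ we can take $Q_-=0$ and $Q_+=1$, so assume that $k$ is large. For integers $r\ge1$ and $j\ge4$, put $n=r+2j$ and
\[
Q(x)=\frac{P_n(x-r)^2}{P_n(-r)^2}\prod_{i=1}^{r-1}\Big(1-\frac xi\Big).
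\]
Here $P_n(-r)=\sum_{i=0}^n v_i\lambda^{-i}>0$, with $v_i=\binom ni r(r+1)\cdots(r+i-1)$.

The polynomial $Q$ has degree $3r+4j-1$, equals $1$ at $0$, and vanishes at $1,\dots,r-1$. At integers $x\ge r$ the product has sign $(-1)^{r-1}$ and modulus $\binom{x-1}{r-1}\le\binom xr$. Thus $Q$ is a minorant for even $r$ and a majorant for odd $r$. Since $\E[\binom Nr f(N-r)]=\lambda^r\E[f(N)]/r!$, equation \eqref{eq:charlier} gives
\begin{equation}\label{eq:polyerror}
\big|\E[Q(N)]-e^{-\lambda}\big|
\le\frac{\lambda^{r-n}\,n!}{r!\,P_n(-r)^2}
=\frac{n!}{r!}\Big(\sum_{i=0}^nv_i\lambda^{j-i}\Big)^{-2}.
\end{equation}
For $j/2\le i\le3j/2$ we have
\[
\frac{v_{i+1}v_{i-1}}{v_i^2}=\frac{n-i}{n-i+1}\cdot\frac{i}{i+1}\cdot\frac{r+i}{r+i-1}\ge e^{-4/j}.
\]
It follows that $v_{j+h}v_{j-h}\ge e^{-4h^2/j}v_j^2$ for $0\le h\le\sqrt j$. We pair the terms $j\pm h$ and use the inequality of arithmetic and geometric means. The powers of $\lambda$ cancel, leaving
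\[
\sum_iv_i\lambda^{j-i}\ge e^{-2}\sqrt j\,v_j=e^{-2}\sqrt j\,\frac{r}{r+j}\,\frac{n!}{j!\,r!}.
\]
Hence, for every $\lambda$, the right-hand side of \eqref{eq:polyerror} is at most
\begin{equation}\label{eq:trinomial}
\frac{e^4(r+j)^2}{r^2j}\cdot\frac{j!\,j!\,r!}{n!}.
\end{equation}

Choose $r=k\varphi^{-3}/\sqrt5+O(1)$ of the desired parity, and $j=\lfloor(k+1-3r)/4\rfloor$. Then $\deg Q\le k$ and $3r+4j=k+O(1)$. The identities $3\varphi^{-3}+4\varphi^{-2}=\sqrt5$ and $2\varphi^{-2}+\varphi^{-3}=1$ give
\[
n=k/\sqrt5+O(1),\qquad j=n\varphi^{-2}+O(1),\qquad r=n\varphi^{-3}+O(1).
\]
So $(j,j,r)$ is within a bounded distance of the mean of the trinomial law with $n$ trials and probabilities $(\varphi^{-2},\varphi^{-2},\varphi^{-3})$. By Stirling's formula,
\[
\frac{n!}{j!\,j!\,r!}\,\varphi^{-4j-3r}\ge\frac cn.
\]
Consequently \eqref{eq:trinomial} is at most $C\varphi^{-k}$.
\end{proof}
\end{lemm}

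We next define the perturbation used in the examples. Let $X=(X_1,\dots,X_M)$ have independent Bernoulli coordinates with means $p_i\in(0,1/2)$, and put $a_i=p_i/(1-p_i)$. For an integer $K\ge1$ set
\[
B(w)=\prod_{i:\,X_i=0}\frac{w-a_i}{1-a_iw},\qquad g_K(X)=(-1)^K[w^{M-K}]B(w),
\]
where $[w^m]$ denotes the Taylor coefficient at zero, taken to be $0$ if $m<0$.

\begin{lemm}\label{lem:blaschke}
The real function $g_K$ has the following properties.
\begin{enumerate}
\item We have $|g_K|\le1$, and $\E[g_K(X)\mid X_i,\ i\in A]=0$ whenever $|A|<K$.
\item There is an $\eta_K\in(0,1)$ such that, if $\lambda=\sum_ia_i\le K/2$ and $\max_ia_i\le\eta_K$, then for every $D\subseteq\{1,\dots,M\}$,
\[
\E\big[g_K(X)\1(X_i=0\text{ for all }i\in D)\big]\ge0.
\]
\item For fixed $K$ we have $g_K(0)-J_K(2\lambda)\to0$ as $\max_ia_i\to0$, uniformly subject to $\lambda\le K/2$.
\end{enumerate}
\begin{proof}
The function $B$ is analytic on the closed unit disc and has modulus $1$ on its boundary. Its Taylor coefficients therefore have modulus at most $1$. Also, $B$ is a product of $M$ independent factors, where the $i$th factor equals $1$ if $X_i=1$. This factor has mean
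\begin{equation}\label{eq:factor}
p_i+(1-p_i)\frac{w-a_i}{1-a_iw}=(1-p_i)(1-a_i^2)\frac{w}{1-a_iw}.
\end{equation}
The conditional mean of $B$ given the coordinates in $A$ is thus divisible by $w^{M-|A|}$. Since $M-|A|>M-K$, this proves (1).

Define $e_m$ and $h_m$ by
\[
\prod_{i\in D}(1+a_iw)=\sum_me_mw^m,\qquad \prod_{i=1}^M(1-a_iw)^{-1}=\sum_mh_mw^m.
\]
By \eqref{eq:factor}, the expectation in (2) equals
\[
S_D\prod_{i=1}^M(1-p_i)\prod_{i\notin D}(1-a_i^2),\qquad\text{where } S_D=\sum_{j\ge0}(-1)^je_{K+j}h_j.
\]
In particular $g_K(0)=S_{\{1,\dots,M\}}$.

Put $s=\sum_{i\in D}a_i$ and $\eta=\max_ia_i$. Below, $o(1)$ refers to $\eta\to0$ and is uniform in $M$, $D$ and the $a_i$, subject to $\lambda\le K/2$. Extending each $m$-element subset of $D$ by one element gives
\[
(s-m\eta)_+\,e_m\le(m+1)e_{m+1}\le s\,e_m.
\]
Hence $e_K=s^K/K!+o(1)$, and for each fixed $j$,
\[
e_{K+j}=e_K\Big(\frac{K!\,s^j}{(K+j)!}+o(1)\Big).
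\]
The generating function of the $h_j$ is $e^{\lambda w}+o(1)$ on the unit disc, so $h_j=\lambda^j/j!+o(1)$. Since $h_j\le\lambda^j$, we also have the summable bound $e_{K+j}h_j\le e_KK!(K/2)^{2j}/(K+j)!$. It follows that
\[
S_D=e_K\big(\Psi(s\lambda)+o(1)\big),\qquad
\Psi(x)=\sum_{j\ge0}\frac{K!\,(-x)^j}{j!\,(K+j)!}=\frac{K!\,J_K(2\sqrt x)}{x^{K/2}}.
\]
The continuous function $\Psi$ is strictly positive on $[0,K^2/4]$, which proves (2). Taking $D=\{1,\dots,M\}$ gives (3).
\end{proof}
\end{lemm}

These two lemmas settle the case of independent models.

\begin{proof}[Proof of Theorem \ref{thm:indep}]
For (1), let $p_s=\PP(W_s\in\beta_s)$ for $0\le s<n$. If some $p_s=1$, both probabilities vanish. Indices with $p_s=0$ may be dropped, and there is nothing to prove if none remain.

Put $\lambda_s=-\log(1-p_s)$. Let the $N_s'$ be Poisson variables with parameters $\lambda_s$, conditioned to be positive, and independent of each other and of $V$. The variables $N_s=N_s'\1(V_s\in\beta_s)$ are Poisson with means $\lambda_s$, and any $k$ of them are independent. Their sum thus has the first $k$ moments of a Poisson variable with mean $\lambda=\sum_s\lambda_s$. The sum vanishes exactly when $\tau_\beta(V)\ge n$, while $\PP(\tau_\beta(W)\ge n)=e^{-\lambda}$. Lemma \ref{lem:poly} now gives (1).

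For (2), take $K=k+1$, $\lambda=(K+1)/\sqrt5$ and $a_i=a=\lambda/M$, and let $g=g_K-g_{K+2}$. If $X$ has $N$ ones, then $(-1)^Kg_K(X)$ is the constant Laurent coefficient of
\[
w^{K-N}\Big(\frac{1-a/w}{1-aw}\Big)^{M-N}.
\]
For fixed $N$ this coefficient tends to $J_{N-K}(2\lambda)$ as $M\to\infty$. For large $M$, Cauchy's estimate on $|w|=2$ bounds it by $2^{K-N}e^{3\lambda}$ for all $N$. The same holds with $K+2$ in place of $K$. Therefore, by \eqref{eq:besselsup},
\[
\limsup_{M\to\infty}\max|g|\le2\sup_{m\in\Z}|J_m'(2\lambda)|\le C\lambda^{-1/2},
\qquad g(0)\to2J_{K+1}'(2\lambda).
\]

For large $M$, both functions $1\pm c\sqrt\lambda\,g$ are thus probability densities with respect to the law of $X$. By Lemma \ref{lem:blaschke}(1) they preserve the law of any $k$ coordinates. They change $\PP(X=0)$ by an amount that tends to $\pm2c\sqrt\lambda\,e^{-\lambda}J_{K+1}'(2\lambda)$, whose modulus is at least a constant times $\varphi^{-k}$ by \eqref{eq:debye}. Let $W$ be the i.i.d.\ Bernoulli process, obtain $V$ by applying one of these densities to the times $0,\dots,M-1$, and take $b=0$ and $n=M$.
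\end{proof}

We now turn to Gaussian copula models. Since $W_t>b$ is equivalent to $Z_t>u$ for $u=\Phi^{-1}(F(b))$, we work with the parent process and write $p=\overline\Phi(u)$. The next two lemmas are standard in nature, and we prove them under our exact assumptions. Implied constants in their proofs may depend on the model and on the fixed parameters.

\begin{lemm}\label{lem:moments}
Let $Z$ be regular, and let $u\to\infty$ and $np\to x\in(0,\infty)$. For each fixed $j$, the $j$th factorial moment of $\#\{0\le t<n:Z_t>u\}$ tends to $x^j$.
\begin{proof}
The moment is the sum of $\PP(Z_{t_1}>u,\dots,Z_{t_j}>u)$ over ordered tuples of distinct times. Note that $n=e^{(1+o(1))u^2/2}$. Put $\kappa=\delta/(2-\delta)<1$, and fix $\eta>0$ with $j^2\eta<\kappa$. Join two times of a tuple if their correlation exceeds $\eta$ in modulus. Only finitely many lags have this property.

There are $O(n^m)$ tuples with $m<j$ connected components. For such a tuple, give weight $1/(2-\delta)$ to two times in one component, and weight $1$ to one time in each of the other components. The weights sum to $A=m+\kappa$, and the weighted sum of the $Z_t$ has variance at most $A+j^2\eta$. The probability of the tuple is therefore at most
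\[
\exp\Big(-\frac{A^2u^2}{2(A+j^2\eta)}\Big)\le e^{-(A-j^2\eta)u^2/2}.
\]
These tuples contribute $o(1)$.

A tuple with $j$ components obeys the same bound with $A=j$. By square-summability, only $O(u^6n^{j-1})$ tuples contain a correlation exceeding $u^{-3}$ in modulus. They too contribute $o(1)$.

There remain $(1+o(1))n^j$ tuples, whose correlation matrices have all eigenvalues within $ju^{-3}$ of $1$. Up to factors $1+o(1)$, their densities lie between those of independent centred normal variables with variances $1\pm ju^{-3}$. As $\overline\Phi(u+O(u^{-2}))\sim p$, each such tuple has probability $(1+o(1))p^j$, uniformly.
\end{proof}
\end{lemm}

\begin{lemm}\label{lem:mean}
If $Z$ is regular, then $p\,\EE_u(Z)\to1$ as $u\to\infty$.
\begin{proof}
Put $d=\delta/10$ and $n_0=\lfloor e^{(1+d)u^2/2}\rfloor$. Only finitely many lags have $|\rho(t)|>1/9$, and $\sum_{t=1}^n|\rho(t)|=O(\sqrt n)$. Theorem \ref{thm:comparison} gives
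\[
p\sum_{n=1}^{n_0}\big|\PP(\tau_u(Z)\ge n)-(1-p)^n\big|
=O\big(pn_0^2e^{-u^2/(2-\delta)}+pn_0^{5/2}e^{-9u^2/10}\big).
\]
This tends to $0$, because $p\le e^{-u^2/2}$, $d<\delta/4$ and $d<1/10$. Also $p\sum_{n=1}^{n_0}(1-p)^n\to1$, since $n_0p\to\infty$.

For $n>n_0$, put $\gamma=d/(4+4d)$ and $\eta=n^{-\gamma}$. There are $O(n^{2\gamma})$ lags with $|\rho(t)|>\eta$. We can therefore greedily select $m\ge n^{1-2\gamma-o(1)}$ times in $[0,n)$ whose mutual correlations are at most $\eta$. By Slepian's lemma we may compare them with $\sqrt\eta\,\xi_0+\sqrt{1-\eta}\,\xi_i$, $1\le i\le m$, which gives
\[
\PP(\tau_u(Z)\ge n)\le\overline\Phi(\eta^{-1/2})+\Phi\Big(\frac{u+1}{\sqrt{1-\eta}}\Big)^m.
\]
Since $u^2\le2(1-4\gamma)\log n$, the last term is at most $\exp(-n^{2\gamma-o(1)})$. Thus, for large $u$ and all $n>n_0$,
\begin{equation}\label{eq:tail}
\PP(\tau_u(Z)\ge n)\le2\exp(-n^\gamma/2).
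\end{equation}
The sum of these bounds over $n>n_0$ tends to $0$.
\end{proof}
\end{lemm}

\begin{proof}[Proof of Theorem \ref{thm:guarantee}]
Fix $x>0$, and let $N$ count the exceedances of $b$ by $V$ at the times $0\le t<\lceil x/p\rceil$. The first $k$ moments of $N$ are the same as for $W$. By Lemma \ref{lem:moments} they converge to those of a Poisson variable with mean $x$. Lemma \ref{lem:poly} with $\lambda=x$ yields
\[
\liminf_{b\uparrow b_F}\PP(p\tau_b(V)\ge x)\ge\lim_{b\uparrow b_F}\E[Q_-(N)]\ge e^{-x}-C\varphi^{-k}.
\]
Integrating over $0<x<k$ and using Fatou's lemma, we obtain
\[
\liminf_{b\uparrow b_F}p\,\EE_b(V)\ge1-e^{-k}-Ck\varphi^{-k}.
\]
As $e>\varphi$, the result follows from Lemma \ref{lem:mean}.
\end{proof}

For the example we realise $Z$ as in \eqref{eq:nugget} and define random measures $\mu_t$ on $\R$ by
\[
\mu_t(z,\infty)=-\log\Phi\big((z-Y_t)/\sqrt\delta\big).
\]
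Given $Y$, consider the Poisson process on $\Z\times\R$ with intensity $\mu_t$ in column $t$. The highest points of its columns are independent, with distribution functions $\Phi((z-Y_t)/\sqrt\delta)$. They therefore form a copy of $Z$.

\begin{lemm}\label{lem:mass}
If $u\to\infty$ and $np\to x\in(0,\infty)$, then in probability
\[
\sum_{0\le t<n}\mu_t(u,\infty)\to x,\qquad\max_{0\le t<n}\mu_t(u,\infty)\to0.
\]
\begin{proof}
Let $q_t=\PP(Z_t>u\mid Y)$. Then $\E[q_t^2]$ is the probability that two standard normal variables with correlation $1-\delta$ both exceed $u$. This is at most $e^{-u^2/(2-\delta)}=o(p)$, so $\E[\sum_tq_t^2]\to0$. Furthermore $\E[\sum_tq_t]\to x$, and $\E[\sum_{s\ne t}q_sq_t]\to x^2$ by Lemma \ref{lem:moments}. Hence $\sum_tq_t\to x$ and $\max_tq_t\to0$ in probability. It remains to use $\mu_t(u,\infty)=-\log(1-q_t)$.
\end{proof}
\end{lemm}

\begin{proof}[Proof of Theorem \ref{thm:example}]
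Set
\[
K=k+1,\quad\lambda=K/\sqrt5,\quad R=\lceil K\log K\rceil,\quad \ell=\frac{\lambda}{1-e^{-R/K}}.
\]
Since $e^{-R/K}\le1/K$ and $K\ge2$, we have $1/2<\ell<\lambda+1\le K$. For integers $i\ge1$, define
\[
u_i=\overline\Phi^{\,-1}(e^{-i/K}),\qquad I_i=(u_i,u_{i+R}],\qquad L_i=\lceil\ell e^{i/K}\rceil.
\]

\emph{Step 1: Disjoint boxes.}
For $m\in\Z$, the box $(i,m)$ is the set $\{m,\dots,m+L_i-1\}\times I_i$. Propose this box with probability $\varepsilon/L_i$, independently of all other boxes and of $Y$. A proposed box is \emph{retained} if it meets no other proposed box, as in Mat\'ern's hard-core thinning.

Since $L_i/L_j\le3e^{(i-j)/K}$, the expected number of other proposed boxes that meet $(i,m)$ is at most
\[
\varepsilon\sum_{j\geq1:\,|j-i|<R}\frac{L_i+L_j}{L_j}\le C\varepsilon K^2.
\]
We take $\varepsilon=cK^{-2}$, with $c$ so small that this is at most $1/2$. Then
\begin{equation}\label{eq:retained}
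\PP\big((i,m)\text{ is retained}\big)\ge\frac{\varepsilon}{2L_i}.
\end{equation}

\emph{Step 2: The process.}
Condition on $Y$ and the proposals. In a retained box $(i,m)$, let $X_t$ indicate that column $t$ has a point in $I_i$. Under the Poisson law these indicators are independent, with odds $a_t=e^{\mu_t(I_i)}-1$. Call the box \emph{active} if
\begin{equation}\label{eq:active}
\sum_ta_t\le K/2\quad\text{and}\quad\max_ta_t\le\eta_K,
\end{equation}
where $t$ runs over its columns.

In each active box, draw a point configuration whose density with respect to the Poisson law is $1-g_K(X)$. Outside the active boxes, draw a Poisson configuration. All these draws are conditionally independent. By Lemma \ref{lem:blaschke}(1) the densities are valid, and any $k$ columns of an active box have their original joint law. By independence of the draws, the same holds for any $k$ entire columns.

Let $Z_t^*$ be the highest point in column $t$, and put $V_t=F^{-1}(\Phi(Z_t^*))$. Then $V$ agrees with $W$ to order $k$. As $Y$ has a spectral density, it can be realised as a two-sided moving average of i.i.d.\ normal variables. The proposals and draws can be generated from independent uniform variables attached to the boxes and columns. Thus $V$ is a shift-equivariant function of an i.i.d.\ sequence, and is in particular ergodic.

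\emph{Step 3: Stochastic domination.}
Keep the conditioning of Step 2, and let $E\subseteq\Z\times\R$ be measurable. In an active box, the conditional law of the configuration given $X$ is unchanged by the perturbation. Given $X$, the probability that the box has no point in $E$ is therefore of the form
\[
\prod_tz_t^{X_t}=\prod_t\big(z_t+(1-z_t)\1(X_t=0)\big),\qquad z_t\in[0,1].
\]
This is a non-negative combination of the indicators in Lemma \ref{lem:blaschke}(2). So the density $1-g_K(X)$ does not increase the probability that the box has no point in $E$. Multiplying over the boxes and their complement, we find that the probability of $E$ being empty is at most its Poisson value. The choice $E=\{(s,z):0\le s<n,\ z>\Phi^{-1}(F(b_s))\}$ proves property (1).

\emph{Step 4: The size of the shortfall.}
Let $u$ be large, and choose $i$ with $u_{i-1}<u\le u_i$. Then $e^{-i/K}\le p<e^{(1-i)/K}$. Put $h=\lfloor1/(2p)\rfloor$, so that $h\le L_i$ and $h/L_i\ge c/K$. Consider
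\[
0\le m<h,\qquad L_i+h\le n<L_i+2h.
\]
The box $(i,m)$ is contained in $E_n=\{0,\dots,n-1\}\times(u,\infty)$. These $h$ boxes overlap each other, so at most one of them is retained.

Let $\Pi_n=\exp(-\sum_{0\le t<n}\mu_t(u,\infty))$ be the Poisson probability, given $Y$, that $E_n$ is empty. Let $G_m$ be the value of $g_K(0)$ for the box $(i,m)$ if \eqref{eq:active} holds for that box, and let $G_m=0$ otherwise. Both variables are non-negative functions of $Y$ alone. If $(i,m)$ is retained, Step 3 applied to the other boxes shows that the conditional probability of $E_n$ being empty is at most $\Pi_n(1-G_m)$. In every case it is at most $\Pi_n$. By \eqref{eq:retained},
\begin{equation}\label{eq:deficit}
\PP(\tau_u(Z)\ge n)-\PP(\tau_u(Z^*)\ge n)\ge\frac{\varepsilon}{2L_i}\sum_{m=0}^{h-1}\E[\Pi_nG_m].
\end{equation}

Now let $u\to\infty$ with $k$ fixed. Lemma \ref{lem:mass}, applied at the levels $u_i$ and $u_{i+R}$, shows that in the box $(i,m)$,
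\[
\max_ta_t\to0,\qquad\sum_ta_t\to\ell(1-e^{-R/K})=\lambda<K/2
\]
in probability. By Lemma \ref{lem:blaschke}(3), $G_m\to J_K(2\lambda)$ in probability. This is uniform in $m$, because $Y$ is stationary.

For large $u$ we also have
\[
np\le\ell e^{1/K}+1+o(1)\le\ell+3+o(1)\le\lambda+4.
\]
Since $\Pi_n$ is decreasing in $n$, Lemma \ref{lem:mass} gives $\Pi_n\ge e^{-\lambda-5}$ for all the $n$ considered, with probability tending to $1$. By \eqref{eq:debye}, for all sufficiently large $u$ the right-hand side of \eqref{eq:deficit} is thus at least
\[
cK^{-3}e^{-\lambda}J_K(2\lambda)\ge ck^{-7/2}\varphi^{-k}.
\]

This holds for $h\sim1/(2p)$ values of $n$. For all other $n$ the left-hand side of \eqref{eq:deficit} is non-negative, by Step 3. Summing over $n$ gives
\[
p\big(\EE_u(Z)-\EE_u(Z^*)\big)\ge ck^{-7/2}\varphi^{-k}
\]
for all sufficiently large $u$. Property (2) now follows from Lemma \ref{lem:mean}.
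\end{proof}

\begin{rem}\label{rem:finite}
Suppose that only boxes with $i\le i_1$ are proposed. Then \eqref{eq:retained} still holds for these $i$, and the limits in Step 4 involve only $Y$. The resulting process therefore agrees with $W$ to order $k$ and has property (1). It satisfies the inequality in (2) whenever $b\ge b_0$ and $\Phi^{-1}(F(b))\le u_{i_1}$, with $b_0$ independent of $i_1$. If $W$ is i.i.d., then so is $Y$. The boxes now have bounded length, so in this case the process is finitely dependent.
\end{rem}

\end{document}
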